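\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{define}{Definition}

\title{\LARGE \bf A Gaussian State Given Quantized Measurements:\\
The Sukhavasi--Hassibi Decomposition by One Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a state and a vector of measurements that are zero mean and jointly Gaussian, with an invertible measurement covariance. Sukhavasi and Hassibi showed that, given a quantization of the measurements, the state is distributed as a Gaussian vector plus an independent linear image of a truncated Gaussian vector. We prove their theorem in full from the definition of a Gaussian vector as a linear image of white noise. The proof consists of one matrix identity and one linear change of variables. It uses no transforms, no Gaussian conditioning formula, and no result on the independence of uncorrelated Gaussian vectors. The tools are classical and the saving is in prerequisites. The known argument by residuals remains shorter on the page if that independence result, which is itself a case of the theorem, is granted without proof.
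\end{abstract}

\section{Introduction}
\label{sec: introduction}

A sensor with a tight power or bandwidth budget reports only a few bits about each measurement. The receiver then knows a region that contains the measurements, but not their values. Even for a linear Gaussian system, the conditional law of the state is in general no longer Gaussian, and the Kalman filter does not compute it.

An early treatment of this problem is due to Curry \cite{curry}, who obtained the conditional mean and covariance by conditioning first on the unquantized measurements. The sign of innovations filter of \cite{soi} keeps a Kalman-like recursion at the price of a Gaussian approximation, while \cite{doucet} samples the hidden measurements and integrates out the state. Sukhavasi and Hassibi \cite[Theorem 3.1]{SH} described the exact conditional law under any causal quantization policy: it is that of the Kalman error plus an independent linear function of a truncated Gaussian vector. This is the theorem behind their Kalman like particle filter. They prove it by inserting the Gaussian conditioning formula into a moment generating function and factoring the result.

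In statistics, the same decomposition is the additive representation of skew-normal and selection distributions \cite{AA,ABG}. It is applied to binary time series in \cite{fasano}, and \cite{framstad} treats weighted selection from elliptical laws. The shortest proof we know observes that the least squares residual is uncorrelated with the measurements, and then quotes the fact that uncorrelated, jointly Gaussian vectors are independent. This device is standard (see, e.g., \cite[Sec.~2.3]{wilson} and \cite[Sec.~5.1]{lee}). However, the quoted fact is the case of zero cross-covariance of the theorem being proved, so the argument leaves the probabilistic work to the citation.

In this paper we prove the general case directly, under the hypotheses of \cite{SH}: zero means, joint Gaussianity and an invertible measurement covariance. We condition the white noise that generates the state and the measurements. The quantized data confine this noise to a cylinder, and on a cylinder the standard normal density is a product, by the theorem of Pythagoras. The gain, the error covariance, the truncated Gaussian law and the independence of the two terms all come from the same matrix identity.

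Neither the theorem nor the tools are new. Orthogonal changes of coordinates for normal samples are classical, and are associated with Helmert, Fisher and Cochran \cite{cochran}. Closely related decompositions are used to condition on exact linear observations in \cite{CHS,cong,majumdar,kramer}, and \cite{framstad} applies the one in \cite{CHS} to selection. Our contribution is only to arrange these ideas into a complete proof with no intermediate lemma. Section \ref{sec: comment} states what this saves and what it does not.

\subsection{Notation}
We adopt the following conventions.
\begin{enumerate}
\item $y_{0:n}$ is the column vector obtained by stacking $y_0,\ldots,y_n$. The Euclidean norm is $|\cdot|$, and $\mathbb{I}_{\cS}$ is the indicator of the set $\cS$.
\item For zero mean random vectors, $R_{xy}\triangleq\E\,xy^T$ and $R_x\triangleq R_{xx}$. When $R_y$ is invertible,
\begin{align*}
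K\triangleq R_{xy}R_y^{-1},\qquad R^{\Delta}\triangleq R_x-R_{xy}R_y^{-1}R_{yx}.
\end{align*}
\item A random vector $\varepsilon\in\R^k$ is \emph{standard normal} if its density is proportional to $e^{-|\varepsilon|^2/2}$, that is, if its entries are independent $N(0,1)$ variables.
\item A \emph{zero mean Gaussian} vector is one that is distributed as a linear image of a standard normal vector. We write $N_d(0,\Sigma)$ for such a vector in $\R^d$ with covariance $\Sigma$, which may be singular. Several vectors are \emph{jointly Gaussian} if stacking them gives a Gaussian vector.
\item For invertible $\Sigma$, the law $N_m(0,\Sigma)$ \emph{truncated to} $\cS$ has density proportional to $\mathbb{I}_{\cS}(y)e^{-y^T\Sigma^{-1}y/2}$.
\item $x|q$ denotes a random vector whose law is that of $x$ given the observed value of $q$.
\end{enumerate}

\section{Problem Statement and Background}
\label{sec: problem}

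Let $\{x_n\}$ and $\{y_n\}$ be zero mean and jointly Gaussian. We fix a time $n$ and abbreviate
\begin{align*}
x\triangleq x_n\in\R^d,\qquad y\triangleq y_{0:n}\in\R^m.
\end{align*}
The individual measurements may be scalars or vectors. We assume that $R_y$ is invertible, as the statement in \cite{SH} requires. No such assumption is made on $R_x$ or $R^{\Delta}$. The main example is the open loop system
\begin{align}
\label{eq: system}
x_{n+1}=Fx_n+G_1w_n,\qquad y_n=Hx_n+v_n,
\end{align}
in which $x_0,w_0,v_0,w_1,v_1,\ldots$ are zero mean, jointly Gaussian and mutually uncorrelated. Here $R_y$ is invertible whenever the measurement noises have positive definite covariance. The estimator sees the measurements through a policy of the following kind.

\begin{define}[Causal Quantization Policy \cite{SH}]
A causal quantization policy produces outputs $q_i=g_i(y_i,q_{0:i-1})$, where each $g_i$ is a Borel function with finitely many values.
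\end{define}

By induction on $i$, the record $q\triangleq q_{0:n}$ is a Borel function of $y$ with finitely many values. Observing a particular record therefore amounts to learning that $y\in\cS$, where $\cS\subseteq\R^m$ is the Borel set of measurement vectors that produce it. We call $\cS$ the \emph{cell} of the record. No other property of the policy will be used, so each $g_i$ could equally well depend on all of $y_{0:i}$. The problem is to find the law of $x$ given $y\in\cS$.

\section{The Stochastic Characterization of the State by a Change of Variables}
\label{sec: main}

We now state and prove the result of \cite[Theorem 3.1]{SH}, together with the identification of $y|q$ that follows it there.

\begin{thm}[Sukhavasi and Hassibi]
\label{thm: main}
Let $x\in\R^d$ and $y\in\R^m$ be zero mean and jointly Gaussian, with $R_y$ invertible. Let $q$ be a Borel function of $y$, and fix a record of positive probability, with cell $\cS$. Then
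\begin{align}
\label{eq: main}
x|q\;\sim\;Z+R_{xy}R_y^{-1}\,[\,y|q\,],\qquad Z\sim N_d(0,R^{\Delta}),
\end{align}
where the two terms are independent and $y|q$ is $N_m(0,R_y)$ truncated to $\cS$.
\end{thm}

\begin{IEEEproof}
Only the joint law of $x$ and $y$ matters, so we may take $x=A\varepsilon$ and $y=B\varepsilon$ with $\varepsilon\in\R^k$ standard normal. Then $R_x=AA^T$, $R_{xy}=AB^T$ and $R_y=BB^T$. Let the columns of $U$ be an orthonormal basis of the null space of $B$, and put $z=U^T\varepsilon\in\R^{k-m}$.\footnote{$B$ has rank $m$ because $BB^T$ is invertible. If $k=m$, the terms containing $U$ or $z$ are absent and $Z=0$.} We have
\begin{align}
\label{eq: identity}
I_k=B^TR_y^{-1}B+UU^T,
\end{align}
because, as $BU=0$, the right side fixes the columns of $B^T$ and of $U$, and these span $\R^k$. Applying $A(\cdot)\varepsilon$, $A(\cdot)A^T$ and $\varepsilon^T(\cdot)\varepsilon$ to Eq \eqref{eq: identity} gives, respectively,
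\begin{subequations}
\begin{align}
x&=R_{xy}R_y^{-1}y+AUz,\label{eq: state}\\
R^{\Delta}&=(AU)(AU)^T,\label{eq: cov}\\
|\varepsilon|^2&=y^TR_y^{-1}y+|z|^2.\label{eq: pyth}
\end{align}
\end{subequations}
By Eq \eqref{eq: pyth}, the linear map $\varepsilon\mapsto(y,z)$ of $\R^k$ has trivial kernel, so it is a change of variables with constant Jacobian. Given the record, $\varepsilon$ has density proportional to $\mathbb{I}_{\cS}(B\varepsilon)e^{-|\varepsilon|^2/2}$. Hence
\begin{align}
\label{eq: product}
p(y,z\,|\,q)\;\propto\;\Bigl[\mathbb{I}_{\cS}(y)\,e^{-y^TR_y^{-1}y/2}\Bigr]\,\Bigl[e^{-|z|^2/2}\Bigr].
\end{align}
So, given the record, $y$ and $z$ are independent, $y$ is $N_m(0,R_y)$ truncated to $\cS$, and $z$ is standard normal. With $Z=AUz$, Eqs \eqref{eq: state} and \eqref{eq: cov} are Eq \eqref{eq: main}.
\end{IEEEproof}

Geometrically, the record confines $\varepsilon$ to the cylinder $\{\varepsilon:B\varepsilon\in\cS\}$. The vector $y$ parametrizes its cross-section, and $z$ parametrizes the directions along which it is unconstrained. The shape of $\cS$ plays no role. Since a density for $x$ is never needed, a singular $R_x$ or $R^{\Delta}$ requires no separate treatment.

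\subsection{The Conditional Moments and General Policies}

The theorem is accompanied in \cite{SH} by formulae for the conditional moments, by the identification of $R^{\Delta}$ with the Kalman error covariance, and by a remark that general measurable policies are allowed. We record these for completeness. Part 3 covers observations whose individual values may have probability zero.

\begin{cor}
\label{cor: consequences}
Let $x$ and $y$ be as in Theorem \ref{thm: main}, and put $Z=x-Ky$.
\begin{enumerate}
\item For each record of positive probability,
\begin{align*}
\E[x|q]=K\,\E[y|q],\qquad \mathrm{Cov}(x|q)=R^{\Delta}+K\,\mathrm{Cov}(y|q)\,K^T.
\end{align*}
\item $Z\sim N_d(0,R^{\Delta})$ is independent of $y$, and $\E[x|y]=Ky$. In particular, for the system \eqref{eq: system}, $R^{\Delta}$ is the error covariance $P^{kf}_{n|n}$ of the Kalman filter with unquantized measurements.
\item For any Borel function $q$ of $y$, the vectors $Z$ and $y$ are conditionally independent given $q$, and conditioning on $q$ does not change the law of $Z$. Thus Eq \eqref{eq: main}, with independent terms, holds for almost every value of $q$.
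\end{enumerate}
\end{cor}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

Taking $q=y$ in part 3 gives the Gaussian conditioning formula, which is the starting point of the proof in \cite{SH}.

\subsection{A Comment on the Earlier Proofs}
\label{sec: comment}

The proof in \cite{SH} relies on three outside results: the conditional law of $x$ given $y$, the Gaussian moment generating function, and the uniqueness theorem for multivariate moment generating functions. One can avoid the last two by averaging the conditional law over $y\in\cS$, in the manner of \cite{curry}. The first remains, and it is the unquantized form of the theorem.

The argument by residuals runs as follows. One checks that $x-Ky$ is uncorrelated with $y$ and has covariance $R^{\Delta}$, and then invokes the statement
\begin{quote}
(I) a vector that is jointly Gaussian with $y$ and uncorrelated with $y$ is independent of $y$.
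\end{quote}
Finally, one notes that conditioning on $y\in\cS$ preserves this independence and the law of the residual.

Statement (I) is the case $R_{xy}=0$ of Theorem \ref{thm: main}. Indeed, in that case Eq \eqref{eq: main} says that no record changes the law of $x$, which is clear if (I) is known. Conversely, take the causal policy $q_i=\mathbb{I}_{\cS_i}(y_i)$, with arbitrary Borel sets $\cS_i$, and the record $(1,\ldots,1)$. Then Eq \eqref{eq: main} gives
\begin{align*}
P\bigl(x\in D,\;y\in\cS_0\times\cdots\times\cS_n\bigr)=P(x\in D)\,P\bigl(y\in\cS_0\times\cdots\times\cS_n\bigr)
\end{align*}
for every Borel set $D$, both sides being zero if the record has probability zero. Since rectangles determine a law, this is (I).

A self-contained proof by residuals must therefore also prove (I). The usual ways are by characteristic functions and their uniqueness theorem, by factoring the joint density (with an additional reduction when $R^{\Delta}$ is singular), or by an orthogonal change of coordinates. Our proof applies the last device to the general case at once. The reduction to (I), the check that the residual is uncorrelated with $y$, and the separate conditioning step are then not needed, and Eq \eqref{eq: product} also supplies the law of $y|q$.

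This comparison has two limits. If (I) is granted without proof, the argument by residuals takes three sentences, and we do not shorten it. Also, we start from the definition of a Gaussian vector as an image of white noise, as in \cite{wilson}. This is natural for the system \eqref{eq: system}, but a reader who starts from characteristic functions needs the standard equivalence of the two definitions first.

\section{Conclusions}
For a zero mean, jointly Gaussian state and measurement vector with $R_y$ invertible, we derived the decomposition of Sukhavasi and Hassibi from the identity \eqref{eq: identity} and one linear change of variables. The proof applies to every Borel quantization policy and allows singular state and error covariances. The Gaussian conditioning formula and statement (I), on which the arguments of Section \ref{sec: comment} rest, come out as consequences. We have not revisited the results of \cite{SH} on particle filter convergence or on control.

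\appendix
\begin{IEEEproof}[Proof of Corollary \ref{cor: consequences}]
Part 1 follows by taking the mean and covariance of the independent sum in Eq \eqref{eq: main}.

For part 2, Eq \eqref{eq: state} shows that $x-Ky=AUz$. Eq \eqref{eq: product} with a constant $q$, so that $\cS=\R^m$, shows that $z$ is standard normal and independent of $y$. Hence $Z\sim N_d(0,R^{\Delta})$ is independent of $y$, and $\E[x|y]=Ky+\E Z=Ky$. By definition $P^{kf}_{n|n}$ is the covariance of $x-\E[x|y]$, which is $Z$.

For part 3, let $f$, $h$ and $\psi$ be bounded Borel functions. Since $h(y)\psi(q)$ is a function of $y$, part 2 gives
\begin{align*}
\E\bigl[f(Z)h(y)\psi(q)\bigr]=\E\bigl[f(Z)\bigr]\,\E\bigl[h(y)\psi(q)\bigr].
\end{align*}
As $\psi$ is arbitrary, $\E[f(Z)h(y)|q]=\E[f(Z)]\,\E[h(y)|q]$ almost surely. Now let $f$ and $h$ range over the countably many indicators of rectangles with rational corners. It follows that, for almost every value of $q$, the conditional law of $(Z,y)$ is the product of the law of $Z$ and the law of $y|q$. Since $x=Z+Ky$, this gives Eq \eqref{eq: main}.
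\end{IEEEproof}

\end{document}
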